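# When Does Dynamic Tiering Converge? A Sharp Threshold for Federated Learning of Wide ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated learning (FL) can accommodate slow devices by cutting the model at a different layer for each client and averaging the results. Existing analyses treat each cut separately or stop at an error floor, so they do not say whether the shared model converges. We answer this question for wide ReLU networks trained with the logistic loss. The answer depends on one number $\Gamma$, which measures how much the data seen by different layers differ. If the weight decay $\lambda$ toward the initialization exceeds $\Gamma/16$, the predictions converge linearly for every data distribution, and the limit is within $\Gamma/(2\lambda)$ of the optimal regularized loss. This threshold is sharp up to a constant factor, and below it training is dynamically universal. For every Lipschitz vector field there is $c>0$ such that, whenever $0<\lambda\le c\Gamma$, some label-skewed data make the logits of a randomly initialized network follow that field for all time. In particular, two tiers and an arbitrarily small label skew can make the predictions on a constant fraction of the data flip forever. Finding an approximate equilibrium of the infinite-width dynamics is PPAD-hard.

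## 1 Introduction

Clients in FL differ in computing power and bandwidth, and the slowest client sets the length of a round. Mohammadabadi et al. (2023) address this with Dynamic Tiering-based Federated Learning (DTFL). A client in tier $m$ trains the first $m$ modules through a local auxiliary loss. The server trains the remaining modules on that client's activations, and all resulting models are averaged. Their experiments show large savings in training time at comparable accuracy.

The product of DTFL is the averaged model, but its convergence theorem concerns each tier separately. In the proof, the tier-$m$ model is moved only by tier-$m$ clients. Averaging across tiers adds a new effect. The final loss of a client reaches only the layers above its cut, so different layers are trained on different mixtures of clients. The combined update need not be the gradient of any function.

In this paper, we determine the consequences of this effect for wide networks. This setting is favorable to convergence, because training with a single cut reduces to a convex problem. We define a *tiering discrepancy* $\Gamma$ and prove three results.

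- **Convergence.** If $\lambda>\Gamma/16$, the shared predictions converge linearly on all data (Theorem 1).
- **Universality.** If $\lambda$ is a sufficiently small multiple of $\Gamma$, suitable data make the predictions follow any prescribed differential equation (Theorem 2). This holds for every schedule and every label skew with $\Gamma>0$. The critical weight decay is therefore $\Theta(\Gamma)$ (Corollary 1).
- **Hardness.** For every fixed label-skewed system with $\Gamma>0$, computing an equilibrium is PPAD-hard (Theorem 3).

In the negative results we choose only the two class-conditional input distributions, which all clients share. The architecture, loss and Gaussian initialization are standard. The labels are noise-free and linearly separable.

## 2 Background and Related Works

**Federated Learning.** Wang et al. (2020) show that unequal local work changes the objective that FL minimizes. When clients update different layers, there may be no objective at all. The closest work to ours is Sun et al. (2024). They bound the gradient norm of such training up to a floor involving layerwise $\chi^2$ divergences between aggregation weights, and $\Gamma$ is a distributional analogue of that term. Their bound leaves open whether the iterates settle. Huang et al. (2021) prove convergence for wide networks when all clients train the same parameters.

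**Split Learning.** Belilovsky et al. (2020) and Han et al. (2021) analyze local losses with fixed cuts, assuming that the activations of earlier modules converge. Nair et al. (2025) obtain end-to-end guarantees by fitting the auxiliary network to server gradients. Wu et al. (2026) bound the error of forward-forward training up to a residual neighborhood. These analyses use the same cuts for all samples.

**Non-gradient Learning Dynamics.** Divergence of non-symmetric updates goes back at least to Baird (1995). Balduzzi et al. (2020) observe that stop-gradients can express any vector field if the loss function may be designed freely. Letcher (2021) gives an impossibility result for multi-loss optimization, and Andrade et al. (2021) show that learning in matrix games can approximate arbitrary dynamics. We obtain universality for a fixed network family and loss, together with the threshold at which it appears. Our proofs use the neural tangent kernel (Jacot et al., 2018; Arora et al., 2019) and the embedding of flows in recurrent networks due to Funahashi and Nakamura (1993).

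## 3 Dynamic Tiering in Wide Networks

### 3.1 Problem Statement

There are $K$ clients with weights $p_k>0$ summing to one. Client $k$ has a distribution $P_k$ of unit vectors $x\in\mathbb R^d$ with labels $y\in\{0,1\}$, and holds at least $N$ independent samples from it. The pooled distribution is $P=\sum_kp_kP_k$.

The shared model has $L\ge2$ layers and hidden width $n$:
$$h_0=x,\qquad g_\ell=W_\ell h_{\ell-1},\quad h_\ell=\sqrt{2/n}\,\mathrm{ReLU}(g_\ell)\quad(\ell<L),\qquad g_L=W_Lh_{L-1}+w_b .$$
The scalar bias $w_b$ belongs to layer $L$. The logit is $f(w,x)=g_L(w,x)-g_L(w^0,x)$, where $w^0$ is the initialization. This centering follows Chizat et al. (2019). We use the logistic loss, whose derivative in $f$ is $\sigma(f)-y$, with $\sigma(f)=1/(1+e^{-f})$.

### 3.2 Tiering Local-loss-based Training

Each tier $m\in\{1,\dots,L-1\}$ has an auxiliary head $W_m^a$ with logit $W_m^ah_m$, centered in the same way. The vector $w$ collects all layers and heads.

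The update direction $G_k^m(w)$ of client $k$ in tier $m$ has three parts. On layers $1,\dots,m$ and on $W_m^a$, it is the gradient of the client's empirical auxiliary loss. On layers $m+1,\dots,L$, it is the gradient of the client's empirical final loss. On the other heads it is zero. If $m_k^{(r)}$ is the tier of client $k$ in round $r$, then
$$w^{r+1}=w^r-\eta\Big(\sum_kp_k\,G_k^{m_k^{(r)}}(w^r)+\lambda(w^r-w^0)\Big).\tag{1}$$
This is a round of DTFL with one full-batch step and an optional decay $\lambda\ge0$. We write $f_t(x)=f(w^{\lfloor t/\eta\rfloor},x)$.

### 3.3 Dynamic Tier Scheduling

Let $A_{k\ell}$ be the long-run fraction of rounds in which $m_k^{(r)}<\ell$. Define
$$a_\ell=\sum_kp_kA_{k\ell},\qquad P^\ell=\frac1{a_\ell}\sum_kp_kA_{k\ell}P_k,\qquad \Gamma=\sum_{\ell<L}a_\ell\,\chi^2(P^\ell\,\|\,P).\tag{2}$$
Layers with $a_\ell=0$ are omitted from all such sums. The final loss trains layer $\ell$ at rate $a_\ell$ on the distribution $P^\ell$. In particular, $a_L=1$ and $P^L=P$.

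Under *label skew*, client $k$ draws label $1$ with probability $\pi_k$, and then draws $x$ from a distribution $Q_y$ common to all clients. Put $q=\sum_kp_k\pi_k$, assumed to lie in $(0,1)$, and $q_\ell=\sum_kp_kA_{k\ell}\pi_k/a_\ell$. Then
$$\Gamma=\frac{\sum_\ell a_\ell(q_\ell-q)^2}{q(1-q)} .\tag{3}$$
We call the depth, client weights, proportions $\pi_k$ and schedule a *system*. The system determines $\Gamma$, regardless of $Q_0$ and $Q_1$.

### 3.4 Convergence Analysis

We assume that **(A1)** all entries of the layers and heads start as independent $\mathcal N(0,1)$ variables, and $w_b^0=0$; **(A2)** the schedule is fixed in advance, and its frequencies over windows of $H$ rounds tend to $A_{k\ell}$ as $H\to\infty$, uniformly in the position of the window. Static and periodic schedules satisfy (A2).

An event holds *in the wide limit* if $\lim_{N\to\infty}\liminf_{n\to\infty,\,\eta\to0}\Pr[\text{event}]=1$. For $\lambda>0$, the events below concern the entire infinite trajectory. They therefore describe finite networks trained forever with a fixed step size.

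Let $\Theta_\ell$ be the tangent kernel of layer $\ell$, given in Appendix A.1, and let $\Theta=\sum_\ell a_\ell\Theta_\ell$. Let $\mathcal L(u)$ be the logistic risk of $u$ under $P$ plus $\frac\lambda2\|u\|_\Theta^2$, where $\|\cdot\|_\Theta$ is the norm of the reproducing kernel Hilbert space.

**Theorem 1 (Convergence).** *Let the $P_k$ be arbitrary and let $\lambda>\Gamma/16$. There is a deterministic function $u^\infty$ with*
$$\mathcal L(u^\infty)-\min\mathcal L\le\frac{\Gamma}{2\lambda}$$
*such that, for every unit vector $x$ and every $\varepsilon>0$, in the wide limit*
$$|f_t(x)-u^\infty(x)|\le\frac{L+1}{\lambda}\,e^{-(\lambda-\Gamma/16)t}+\varepsilon\qquad\text{for all }t\ge0 .$$

The next theorem covers two cases. With weight decay, take $\bar\lambda=1$ and $T=\infty$. Without it, take $\bar\lambda=0$ and any finite $T>1$.

**Theorem 2 (Universality).** *Fix $L$, $(a_\ell)$, $q$ and one of these cases. Let $V:\mathbb R^D\to\mathbb R^D$ be Lipschitz, and let $Y_0\in\mathbb R^D$, $R>\|Y_0\|+1$ and $\varepsilon\in(0,1)$. There are $c>0$ and $t_0\in(0,\varepsilon]$ with the following property.*

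*Take any system with these values of $L$, $(a_\ell)$ and $q$, any $0<\mu\le c\Gamma$, and $\lambda=\bar\lambda\mu$. There are distributions $Q_0,Q_1$ and disjoint sets $X_1,\dots,X_D$ with $Q_1(X_i)\ge c$ such that the following holds in the wide limit. For all $x_i\in X_i$, the vector $Y(t)=(f_{t/\mu}(x_i))_{i\le D}$ satisfies $\|Y(t_0)-Y_0\|\le\varepsilon$, and*
$$\Big\|Y(t_2)-Y(t_1)-\int_{t_1}^{t_2}V(Y(t))\,dt\Big\|\le\varepsilon(1+t_2-t_1)\tag{4}$$
*whenever $t_0\le t_1\le t_2<T$ and $\|Y\|\le R$ on $[t_1,t_2)$.*

*The distributions $Q_0,Q_1$ are uniform on disjoint finite sets. The inputs are linearly independent, with pairwise inner products at most $1/2$.*

The constant $c$ does not depend on $\Gamma$ or $K$. This is what makes the two theorems match.

**Corollary 1 (Sharp threshold).** *There is $c=c(L,(a_\ell),q)>0$ such that, under label skew, the following hold in the wide limit. If $\lambda>\Gamma/16$, the predictions converge in the sense of Theorem 1 for all $Q_0,Q_1$. If $0<\lambda\le c\Gamma$, there are $Q_0,Q_1$ and a set of inputs of $Q_1$-mass at least $c$ whose logits rise above $1/2$ and fall below $-1/2$ infinitely often.*

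At infinite width the logits obey $\dot u=\mathcal G(u)$, where
$$\mathcal G(u)(x)=-\lambda u(x)-\sum_\ell a_\ell\,\mathbb E_{(x',y')\sim P^\ell}\big[\Theta_\ell(x\cdot x')\,(\sigma(u(x'))-y')\big].\tag{5}$$
On a finite set of inputs and for $\lambda>0$, an equilibrium exists by Brouwer's theorem, because $u+\mathcal G(u)/\lambda$ is bounded and continuous.

**Theorem 3 (Hardness).** *Fix a system with rational $p_k,\pi_k,A_{k\ell}$ and $\Gamma>0$. The following problem is PPAD-hard. The input consists of integers $1/\lambda$ and $1/\varepsilon$ in unary, and two lists of rational vectors whose normalizations carry the uniform distributions $Q_0,Q_1$. The output is a vector $u$ with $\|\mathcal G(u)\|_\infty\le\varepsilon$.*

The idea behind Theorems 2 and 3 is as follows. Heavy clusters containing both labels hold the logit nearly fixed at certain points, which we call *pins*. A light cluster of label $1$, called a *satellite*, is placed at distance of order $\delta$ from a pin. The satellite pushes on the logit and the pin pushes back. Because of tiering, the two forces act through kernels that differ by order $\sqrt\Gamma$. They cancel at every pin, but their gradients there do not. Satellites therefore interact with strength of order $\sqrt\Gamma\delta$, and their positions can make the interaction matrix arbitrary. The usual symmetric interaction has order only $\delta^2$. Taking $\delta$ to be a small multiple of $\sqrt\Gamma$ produces any recurrent network, running at a speed of order $\Gamma$. Complete proofs are in Appendix A.

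## 4 Understanding the Threshold under Different Settings

**Two tiers.** Take two equally weighted clients with cuts $m<m'$ and label proportions $\frac12\pm\epsilon$. Then $\Gamma=2(m'-m)\epsilon^2$. Every $\epsilon\ne0$ permits non-convergence, and the decay needed to exclude it has order $\epsilon^2$.

**Many clients.** Suppose that $p_k=1/K$ and that the $\pi_k$ are i.i.d. and independent of the schedule. Then $\mathbb E(q_\ell-q)^2\le\mathrm{Var}(\pi_1)/(a_\ell K)$, so the numerator of (3) has mean at most $L\,\mathrm{Var}(\pi_1)/K$. In large populations, the danger thus comes from correlation between device speed and data. If all clients have the same long-run tier frequencies, then $\Gamma=0$.

**Frozen layers.** The auxiliary gradients do not affect the shared logit in the wide limit (Lemma 1), and the proofs never use that the layers trained by a client's final loss are consecutive. All three theorems therefore hold when clients instead freeze arbitrary sets of hidden layers in (1).

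**Limitations.** Our results concern the kernel regime, with decay toward the initialization. The hard distributions are worst-case and high-dimensional, and we do not quantify the required width. We make no claim that the ResNet experiments of Mohammadabadi et al. (2023) exhibit this behavior.

## 5 Conclusion

In this paper, we determined up to a constant factor how much weight decay guarantees convergence of the shared model under dynamic tiering in wide ReLU networks. Above a threshold of order $\Gamma$, training contracts to a unique predictor. Below it, label skew alone allows arbitrary dynamics, and equilibria can be hard to compute. Under label skew, a scheduler can compute $\Gamma$ from tier frequencies and label proportions alone.

# Appendix

## A Proofs of Theorems 1–3

### A.1 Additional definitions

For $\rho\in[-1,1]$, let
$$\kappa(\rho)=\frac{\sqrt{1-\rho^2}+\rho(\pi-\arccos\rho)}{\pi},\qquad\text{so that}\qquad\kappa'(\rho)=\frac12+\frac{\arcsin\rho}{\pi}.$$
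Put $\Sigma_0(\rho)=\rho$ and $\Sigma_\ell=\kappa\circ\Sigma_{\ell-1}$. The layer kernels are
$$\Theta_\ell=\Sigma_{\ell-1}\prod_{j=\ell}^{L-1}\kappa'(\Sigma_{j-1})\quad(\ell<L),\qquad\Theta_L=\Sigma_{L-1}+1 .$$
They have nonnegative Taylor coefficients, are analytic on $(-1,1)$, and are Hölder continuous on $[-1,1]$. Also $\Theta_\ell(1)=1$ for $\ell<L$, $\Theta_L(1)=2$, $\Theta_L(0)\ge1$ and $\Theta_L'(0)>0$. A bar over a kernel subtracts its value at zero, as in $\bar\Theta=\Theta-\Theta(0)$.

We use three published results.

- **(F1)** For fixed unit vectors $x,x'$, the inner product of the layer-$\ell$ gradients of $f(\cdot,x)$ and $f(\cdot,x')$ at $w^0$ tends to $\Theta_\ell(x\cdot x')$ in probability as $n\to\infty$ (Arora et al., 2019, Theorem 3.1, whose proof treats each layer separately). The bias contributes the constant $1$.
- **(F2)** Linear combinations of the functions $\sigma(c\cdot Z+b)$ approximate every continuous function uniformly on compact sets (Cybenko, 1989).
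- **(F3)** For some constant $\varepsilon_*>0$, finding an $\varepsilon_*$-approximate Nash equilibrium of a degree-three polymatrix game with two actions per player and payoffs in $[0,1]$ is PPAD-hard (Rubinstein, 2015, Theorem 1).

### A.2 Key Lemmas

**Lemma 1 (Wide limit).** *Fix the samples and a finite set $X$ of unit vectors containing their inputs. Let $\widehat{\mathcal G}$ be (5) with empirical client distributions. Suppose that $\lambda>0$ and $T'=\infty$, or that $\lambda=0$ and $T'<\infty$. For each $\varepsilon_0>0$, with probability tending to one as $n\to\infty$ and $\eta\to0$, there is a Lipschitz path $u:[0,T')\to\mathbb R^X$ with $u_0=0$ and*
$$\|f_t-u_t\|_\infty\le\varepsilon_0\ \text{ for all }t,\qquad\|\dot u_t-\widehat{\mathcal G}(u_t)\|_\infty\le\varepsilon_0\ \text{ for almost all }t .$$

*Proof. Step 1: gradients barely move.* This is the usual sign-change argument (cf. Allen-Zhu et al., 2019). Fix $x\in X$ and a radius $B$. The bounds below hold in probability, uniformly over $\|w-w^0\|\le B$. A superscript $0$ denotes the value at initialization.

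Let $\nu_\ell=\partial f/\partial g_\ell$ and $\Pi_\ell=\operatorname{diag}\mathbf 1[g_\ell>0]$. Then
$$\nabla_{W_\ell}f=\nu_\ell h_{\ell-1}^\top,\qquad\nu_L=1,\qquad\nu_\ell=\sqrt{2/n}\,\Pi_\ell W_{\ell+1}^\top\nu_{\ell+1}.$$
We have $\|W_\ell^0\|_{\rm op}\le3\sqrt n$ and $\|h^0_\ell\|\to1$. Induction on $\ell$ gives $\|g_\ell-g_\ell^0\|=O(1)$ and $\|h_\ell-h_\ell^0\|=O(n^{-1/2})$.

Only $O(n^{2/3})$ entries of the conditionally Gaussian vector $g_\ell^0$ have modulus at most $n^{-1/3}$. Only $O(n^{2/3})$ entries move by $n^{-1/3}$ or more. Hence $\Pi_\ell-\Pi_\ell^0$ has $O(n^{2/3})$ nonzero entries.

Condition on $h=h_\ell^0$, on $g=g_{\ell+1}^0$ and on the later layers. These determine $\nu=\nu_{\ell+1}^0$. The vector $(W^0_{\ell+1})^\top\nu$ is then Gaussian, with mean $h(g\cdot\nu)/\|h\|^2$ and coordinate variances at most $\|\nu\|^2=O(1)$. By homogeneity, $g\cdot\nu=g_L^0=O(1)$. Its entries are therefore $O(\sqrt{\log n})$, and
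$$\|\nu_\ell-\nu_\ell^0\|=O(n^{-1/6}\sqrt{\log n})+O(\|\nu_{\ell+1}-\nu_{\ell+1}^0\|).$$
Thus $\nabla f(w,x)=\nabla f(w^0,x)+o(1)$. Integrating along a segment gives $f(w,x)=\langle\nabla f(w^0,x),w-w^0\rangle+o(1)$. The same holds for the auxiliary logits.

*Step 2: auxiliary gradients do not affect the shared logit.* For $\ell\le m$, let $\mathsf J$ be the Jacobian $\partial h_m/\partial g_\ell$ at $(w^0,x')$, so that $\|\mathsf J\|_{\rm op}=O(n^{-1/2})$. At initialization, the inner product of the layer-$\ell$ gradients of $f(\cdot,x)$ and of the $m$th auxiliary logit at $x'$ is
$$\big(W_m^a\,\mathsf J\,\nu_\ell(x)\big)\,\big(h_{\ell-1}(x)\cdot h_{\ell-1}(x')\big).$$
The head is independent of all other factors. So this is conditionally a centered Gaussian with variance $O(1/n)$.

*Step 3: averaging.* By Step 1, $\|G_k^m\|\le C$ on the ball for large $n$, with $C$ depending only on $L$. Take $B=C/\lambda$ if $\lambda>0$, and $B=C(T'+1)$ otherwise. By induction, the iterates of (1) stay in the ball when $\eta$ is small.

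Put $u^r(x)=\langle\nabla f(w^0,x),w^r-w^0\rangle$, and let $\widehat{\mathbb E}_k$ average over the samples of client $k$. Steps 1 and 2 and (F1) give, uniformly in $r$,
$$\frac{u^{r+1}(x)-u^r(x)}{\eta}=-\lambda u^r(x)-\sum_kp_k\sum_{\ell>m_k^{(r)}}\widehat{\mathbb E}_k\big[\Theta_\ell(x\cdot x')(\sigma(u^r(x'))-y')\big]+o(1).$$
The right side is bounded. Interpolate linearly between every $H$th iterate. The derivative of the resulting path differs from $\widehat{\mathcal G}(u_t)$ by $O(\eta H)+o(1)$, plus a term that tends to zero as $H\to\infty$ by (A2). Choose $H$ large and then $\eta$ small. ∎

For a system with $\Gamma>0$, define
$$\Theta^+=\sum_\ell a_\ell q_\ell\Theta_\ell=q\Theta+\sqrt\Gamma\,\Delta,\qquad\Delta=\sum_\ell a_\ell\tilde q_\ell\Theta_\ell,\qquad\tilde q_\ell=\frac{q_\ell-q}{\sqrt\Gamma}.$$
For $\tau\in(0,1)$, let
$$\varphi=\bar\Delta-\frac{\bar\Delta(\tau)}{\bar\Theta(\tau)}\,\bar\Theta,\qquad\text{so that}\qquad\varphi(0)=\varphi(\tau)=0 .$$

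**Lemma 2 (Non-degeneracy).** *There is $c_0=c_0(L,(a_\ell),q)>0$ such that every system with $\Gamma>0$ admits $\tau\in[1/8,1/4]$ with $|\varphi'(0)|\ge c_0$ and $|\varphi'(\tau)|\ge c_0$.*

*Proof.* We first show, by induction on the depth, that $1,\Theta_1,\dots,\Theta_L$ are linearly independent. At depth one these functions are $1$ and $\rho+1$.

At depth $L\ge2$, each $\Theta_\ell$ with $\ell\ge2$ is the $(\ell-1)$th kernel of depth $L-1$ composed with $\kappa$. Since $\kappa(-1)=0$ and $\kappa'$ is bounded, its derivative stays bounded as $\rho\downarrow-1$. In contrast, $\Theta_1$ is $\rho\kappa'(\rho)$ times a function of $\kappa(\rho)$ that is analytic and positive near zero. Its derivative is unbounded, because $\kappa''(\rho)=1/(\pi\sqrt{1-\rho^2})$. So $\Theta_1$ has coefficient zero in any linear relation. What remains is a relation at depth $L-1$ on $\kappa((-1,1))=(0,1)$. It extends to $(-1,1)$ by analyticity, and is trivial by induction.

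The ratio $\psi=\bar\Delta/\bar\Theta$ is analytic near $[0,1)$, since $\Theta'(0)>0$. If it were constant, independence would make all $\tilde q_\ell$ equal. This is impossible, because $\tilde q_L=0$ and $\sum_\ell a_\ell\tilde q_\ell^2=q(1-q)$. Hence
$$\varphi'(0)=\Theta'(0)(\psi(0)-\psi(\tau))\qquad\text{and}\qquad\varphi'(\tau)=\bar\Theta(\tau)\psi'(\tau)$$
are nonzero for all but finitely many $\tau\in[1/8,1/4]$.

Finally, $\max_\tau\min(|\varphi'(0)|,|\varphi'(\tau)|)$ is a positive continuous function of $\tilde q$, which ranges over a compact set. ∎

Fix such a $\tau$, and put
$$\gamma=\bar\Theta^+(\tau)/\bar\Theta(\tau),\qquad\tilde\gamma=\Theta^+(0)/\Theta(0),\qquad b^*=\sigma^{-1}(\gamma).$$
Both $\gamma$ and $\tilde\gamma$ are weighted averages of the $q_\ell$, in which the weight of $q_L=q$ is bounded below in terms of $L$. So both lie in $[2\alpha,1-2\alpha]$ for some $\alpha=\alpha(L,q)>0$. In particular, $b^*$ is bounded uniformly over systems.

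The next lemma is the main construction.

**Lemma 3 (Embedding a recurrent network).** *Fix $L,(a_\ell),q,\bar\lambda,T$ as in Theorem 2, an integer $J$, a bound $B$ and $\zeta\in(0,1)$. There is $c>0$ with the following property. Take any system with these values, any $0<\mu\le c\Gamma$ and $\lambda=\bar\lambda\mu$. Let $M\in\mathbb R^{J\times J}$ and $\beta\in\mathbb R^J$ have entries of modulus at most $B$.*

*Then there are $Q_0,Q_1$ of the form stated in Theorem 2, and disjoint sets $X_1,\dots,X_J$ of $Q_1$-mass at least $c$, such that the following holds in the wide limit. There is a Lipschitz path $v$ on $[0,T)$ with*
$$v(0)=0,\qquad\dot v=-\bar\lambda v+\beta+M\sigma(b^*+v)+e(t),\qquad\|e(t)\|_\infty\le2JB+1 .$$
*For $t\ge\zeta$, we also have $\|e(t)\|_\infty\le\zeta$ and $|f_{t/\mu}(x)-b^*-v_i(t)|\le\zeta$ for all $x\in X_i$.*

*Proof.* Implied constants may depend on $L,(a_\ell),q,J,B$, and on $T$ when it is finite. They depend on nothing else. We choose a small rational $\vartheta\in(0,1)$, then a small $c$, and then a large integer $S$ with $S\vartheta$ integral.

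*Step 1: the data.* The pins are $z_0=0$ and $z_j=\sqrt\tau\,\mathbf e_j\in\mathbb R^{J+1}$ for $1\le j\le J+1$. Their masses are $\omega_0=\lceil(J+1)/\alpha\rceil$ and $\omega_j=1$ for $j\ge1$. Set
$$\Omega=\sum_j\omega_j,\qquad\delta=\frac{\Omega\mu}{\vartheta\sqrt\Gamma}.\tag{6}$$
Since $\Gamma$ is bounded by (3), both $\mu$ and $\delta$ are small when $c$ is small.

For $i,j\le J$, let $\tilde M_{ij}=-M_{ij}$, and choose $\tilde M_{i,J+1}$ so that
$$\sum_{j=1}^{J+1}\tilde M_{ij}=\vartheta\Big(\beta_i+\gamma\sum_{j=1}^JM_{ij}\Big).\tag{7}$$
The satellites are $s_i=z_i+\delta\xi_i$ for $1\le i\le J$, where
$$\xi_{ij}=\frac{\tilde M_{ij}}{\sqrt\tau\,\varphi'(z_i\cdot z_j)} .$$
By Lemma 2, $\xi_i=O(1)$, so $\|s_i\|^2\le1/2$ for small $c$. Since $\varphi(z_i\cdot z_j)=0$, Taylor's theorem gives
$$\varphi(s_i\cdot z_j)=\delta\tilde M_{ij}+O(\delta^2)\qquad(1\le j\le J+1).\tag{8}$$

An input with *center* $s$ is a unit vector $(s,\sqrt{1-\|s\|^2}\,\mathbf e)$, where $\mathbf e$ is a new coordinate direction used by no other input. Class $0$ has $S\omega_j$ inputs with center $z_j$, for each $j$. Class $1$ is built in the same way, except that for $1\le j\le J$, $S\vartheta$ of its inputs have center $s_j$ instead of $z_j$. These inputs form $X_j$, which has mass $\vartheta/\Omega$.

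The inputs are linearly independent. Distinct inputs with centers $s,s'$ have inner product $s\cdot s'\le1/2$.

*Step 2: reduction to the centers.* Take $u$ from Lemma 1, with $T'=T/\mu$. The support is finite, so $\widehat{\mathcal G}\to\mathcal G$ uniformly as $N\to\infty$. We may thus assume $\|\dot u-\mathcal G(u)\|_\infty\le\varepsilon_0$, with $\varepsilon_0$ as small as we wish.

In (5), label $0$ acts through the kernel $\Theta-\Theta^+$ and label $1$ through $\Theta^+$. Replacing $x\cdot x'$ by the inner product of the centers changes only the term $x'=x$, and by $O(1/S)$. For two inputs with the same center, the difference $\mathsf d$ of their logits therefore satisfies $\dot{\mathsf d}=-\lambda\mathsf d+O(1/S+\varepsilon_0)$. Hence $\mathsf d=O((1/S+\varepsilon_0)/\mu)$.

Let $F_t(s)$ be the value of $u_{t/\mu}$ at one input with center $s$. From now on, dots denote derivatives in this rescaled time. For large $S$ and small $\varepsilon_0$, every center satisfies
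$$\begin{aligned}\Omega\mu\big(\dot F(s)+\bar\lambda F(s)\big)={}&-\sum_{j=0}^{J+1}\omega_j\big[\Theta(s\cdot z_j)\sigma(F(z_j))-\Theta^+(s\cdot z_j)\big]\\&+\vartheta\sum_{j=1}^J\big[\Theta^+(s\cdot s_j)\sigma(-F(s_j))-\Theta^+(s\cdot z_j)\sigma(-F(z_j))\big]+O(\delta^2).\end{aligned}\tag{9}$$

*Step 3: the pins settle.* Let $U=(F(z_j))_{j=0}^{J+1}$ and
$$\mathbf K=(\Theta(z_i\cdot z_j))_{i,j}=\Theta(0)\mathbf 1\mathbf 1^\top+\bar\Theta(\tau)\operatorname{diag}(0,1,\dots,1).$$
This matrix is positive definite, and $\|\mathbf K^{-1}\|$ is at most a constant times $J$.

Put $\gamma_j=\gamma$ for $j\ge1$, and $\gamma_0=\tilde\gamma+(J+1)(\tilde\gamma-\gamma)/\omega_0$. All $\gamma_j$ lie in $[\alpha,1-\alpha]$, and $\sum_j\omega_j\gamma_j=\Omega\tilde\gamma$. The definitions of $\gamma$ and $\tilde\gamma$ then give
$$\sum_j\omega_j\Theta(z_i\cdot z_j)\gamma_j=\sum_j\omega_j\Theta^+(z_i\cdot z_j)\qquad\text{for every }i .$$
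With $U_j^*=\sigma^{-1}(\gamma_j)$, equation (9) at the pins becomes
$$\Omega\mu(\dot U+\bar\lambda U)=-\mathbf K\operatorname{diag}(\omega)\big(\sigma(U)-\sigma(U^*)\big)+O(\vartheta+\delta^2).\tag{10}$$

Let $\mathcal E=(U-U^*)^\top\mathbf K^{-1}(U-U^*)$. Initially $\mathcal E<C_1$ for a constant $C_1$. While $\mathcal E\le C_1$,
$$\Omega\mu\,\dot{\mathcal E}=-2\sum_j\omega_j(U_j-U_j^*)\big(\sigma(U_j)-\sigma(U_j^*)\big)+O(\vartheta+\mu+\delta^2).$$
For any fixed $\zeta'>0$, the sum is bounded away from zero on $\{\zeta'^2\le\mathcal E\le C_1\}$. For small $\vartheta$ and $c$, it dominates the error there. Then $U$ stays bounded, and $\mathcal E$ falls below $\zeta'^2$ within a time proportional to $\mu$ and does not exceed it again. For small $c$, we conclude that
$$U=O(1)\ \text{ for all }t,\qquad U-U^*=O(\zeta')\ \text{ for }t\ge\zeta .\tag{11}$$

*Step 4: eliminating the pins.* Define the linear operator
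$$(\mathcal TF)(s)=F(s)-F(z_0)-\sum_{j=1}^{J+1}\frac{\bar\Theta(s\cdot z_j)}{\bar\Theta(\tau)}\big(F(z_j)-F(z_0)\big).$$
It annihilates constants and every function $s\mapsto\Theta(s\cdot z_j)$. Also, $\mathcal TF$ vanishes at every pin. Set $v_i=(\mathcal TF)(s_i)$. Then $v(0)=0$, and since $U$ is bounded,
$$F(s_i)=F(z_i)+v_i+O(\delta).\tag{12}$$

Let $\Psi(\cdot,s')$ be the image under $\mathcal T$ of $s\mapsto\Theta^+(s\cdot s')$. Direct substitution gives
$$\Psi(s,z_0)=0,\qquad\Psi(s,z_j)=\sqrt\Gamma\,\varphi(s\cdot z_j)\quad(j\ge1).$$
Moreover, $\Psi(z_i,\cdot)=0$, and $\Psi$ has bounded second derivatives when both arguments have squared norm at most $1/2$. Thus $\Psi(s_i,s_j)-\Psi(s_i,z_j)$ is a mixed second difference, and is $O(\delta^2)$.

Apply $\mathcal T$ to (9) at $s_i$ and use (8):
$$\Omega\mu(\dot v_i+\bar\lambda v_i)=\sqrt\Gamma\,\delta\Big[\sum_{j=1}^{J+1}\tilde M_{ij}+\vartheta\sum_{j=1}^J\tilde M_{ij}\big(\sigma(F(z_j))-\sigma(F(s_j))\big)\Big]+O(\delta^2).$$
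Divide by $\Omega\mu=\sqrt\Gamma\,\delta\vartheta$ and use (6) and (7):
$$\dot v_i+\bar\lambda v_i=\beta_i+\sum_{j=1}^JM_{ij}\big[\sigma(F(s_j))+\gamma-\sigma(F(z_j))\big]+O\Big(\frac{\mu}{\Gamma\vartheta^2}\Big).\tag{13}$$
The last term is $O(c/\vartheta^2)$. For small $c$, this gives $\|e\|_\infty\le2JB+1$ at all times.

For $t\ge\zeta$ and $1\le j\le J$, (11) and (12) give $\sigma(F(z_j))=\gamma+O(\zeta')$ and $F(s_j)=b^*+v_j+O(\zeta'+\delta)$. The remaining claims follow by choosing $\zeta'$, $\vartheta$ and $c$ small, in that order, and then $S$ large and $\varepsilon_0$ small. ∎

### A.3 Proof of convergence (Theorem 1)

Choose continuous Hilbert space feature maps with $\langle\Phi_\ell(x),\Phi_\ell(x')\rangle=a_\ell\Theta_\ell(x\cdot x')$. Let $\Phi=(\Phi_\ell)_\ell$, so that $\|\Phi\|^2\le L+1$, and write $u_\theta=\langle\theta,\Phi\rangle$. Define
$$\tilde\Phi(x,y)=\Big(\big(\tfrac{dP^\ell}{dP}(x,y)-1\big)\Phi_\ell(x)\Big)_\ell,\qquad\mathsf G(\theta)=\lambda\theta+\mathbb E_P\big[(\sigma(u_\theta)-y)(\Phi+\tilde\Phi)\big].$$
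By (2), $\mathbb E_P\|\tilde\Phi\|^2=\Gamma$.

*Strong monotonicity.* Let $h=\theta-\theta'$, $\mathsf a=\langle h,\Phi\rangle$ and $\mathsf b=\langle h,\tilde\Phi\rangle$. Pointwise, $\sigma(u_\theta)-\sigma(u_{\theta'})=\varsigma\,\mathsf a$ for some $\varsigma\in[0,1/4]$. Since $\mathsf a(\mathsf a+\mathsf b)\ge-\mathsf b^2/4$,
$$\langle\mathsf G(\theta)-\mathsf G(\theta'),h\rangle=\lambda\|h\|^2+\mathbb E_P[\varsigma\,\mathsf a(\mathsf a+\mathsf b)]\ge\Big(\lambda-\frac\Gamma{16}\Big)\|h\|^2 .\tag{14}$$
So $\mathsf G$ is Lipschitz and strongly monotone, and has a unique zero $\theta^*$. Block $\ell$ of $\mathsf G(\theta)-\lambda\theta$ is $\mathbb E_{P^\ell}[(\sigma(u_\theta)-y)\Phi_\ell]$. Hence $\|\theta^*\|\le B:=\sqrt{L+1}/\lambda$. Put $u^\infty=u_{\theta^*}$.

*Quality of the limit.* The risk of $u_\theta$ plus $\frac\lambda2\|\theta\|^2$ is $\lambda$-strongly convex in $\theta$. Its minimum is $\min\mathcal L$, and its value at $\theta^*$ is at least $\mathcal L(u^\infty)$. Its gradient at $\theta^*$ is $-\mathbb E_P[(\sigma(u^\infty)-y)\tilde\Phi]$, of norm at most $\sqrt\Gamma$. This gives the bound $\Gamma/(2\lambda)$.

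*The trajectory.* Take $u$ from Lemma 1, with the test input included in $X$. Define $\theta_t$ by $\theta_0=0$ and, blockwise,
$$\dot\theta_\ell=-\lambda\theta_\ell-\mathbb E_{\widehat P^\ell}[(\sigma(u_t)-y)\Phi_\ell].$$
Then $\|\theta_t\|\le B$. On $X$, the difference $\mathsf d=u_t-u_{\theta_t}$ satisfies $|\dot{\mathsf d}+\lambda\mathsf d|\le\varepsilon_0$, so $|\mathsf d|\le\varepsilon_0/\lambda$.

The functions $(\sigma(u_\theta)-y)\langle h,\Phi_\ell\rangle$, with $\|\theta\|\le B$ and $\|h\|\le1$, are uniformly bounded and equicontinuous on a compact space. By the Arzelà–Ascoli theorem and the law of large numbers, their empirical means converge uniformly as $N\to\infty$. Therefore $\|\dot\theta+\mathsf G(\theta)\|\le\varepsilon_1$ in the wide limit, for any prescribed $\varepsilon_1>0$. By (14),
$$\|\theta_t-\theta^*\|\le Be^{-(\lambda-\Gamma/16)t}+\frac{\varepsilon_1}{\lambda-\Gamma/16}.$$
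Multiply by $\|\Phi(x)\|\le\sqrt{L+1}$, and take $\varepsilon_0$ and $\varepsilon_1$ small. ∎

### A.4 Proof of universality (Theorem 2 and Corollary 1)

By (F2), there are $o_j,c_j\in\mathbb R^D$ and $b_j\in\mathbb R$, for $1\le j<J$, such that
$$\Big\|\sum_{j<J}o_j\sigma(c_j\cdot Z+b_j)-V(Y_0+Z)-\bar\lambda Z\Big\|\le\frac\varepsilon2\qquad\text{for }\|Z\|\le2R .\tag{15}$$
By adding units, we may assume that $o_i=0$, $c_i=\mathbf e_i$ and $b_i=(Y_0)_i$ for $i\le D$.

The state in Lemma 3 starts at zero, so we use unit $J$ to switch the biases on quickly. For a large $\Lambda$, put
$$\mathsf O(v)=\sum_{j<J}o_j\sigma(b^*+v_j),\qquad\mathsf I(v)=\bar\lambda+\Lambda\big(\sigma(b^*+1)-\sigma(b^*+v_J)\big).$$
Choose $M$ and $\beta$ so that coordinate $J$ of $\beta+M\sigma(b^*+v)$ is $\mathsf I(v)$, and coordinate $j<J$ is $c_j\cdot\mathsf O(v)+(b_j-b^*)\mathsf I(v)$. For fixed $\Lambda$, their entries are bounded uniformly over systems.

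Apply Lemma 3, and define $Z$ by $\dot Z=-\bar\lambda Z+\mathsf O(v)$ and $Z(0)=0$. Then $\|\dot Z\|\le2\sum_j\|o_j\|$. So we can fix $t_0\in(0,\varepsilon]$, independently of $\Lambda$ and $\zeta$, with $\|Z(t_0)\|\le\varepsilon/2$.

While $|v_J-1|\le2$, we have
$$\tfrac{d}{dt}|v_J-1|\le-\alpha'\Lambda|v_J-1|+|e_J|,$$
where $\alpha'>0$ bounds $\sigma'$ from below on $[b^*-1,b^*+3]$, uniformly over systems. Hence $|v_J-1|\le e^{-\alpha'\Lambda t}+O_\Lambda(\zeta)$. For small $\zeta$ this bound is below $2$, so it holds at all times.

For $j<J$, the quantity $E_j=v_j-c_j\cdot Z-(b_j-b^*)v_J$ starts at zero and satisfies
$$\dot E_j=-\bar\lambda E_j+e_j-(b_j-b^*)e_J .$$
Thus $E_j=O_\Lambda(\zeta)$ on $[0,T)$ in both cases. Combining the two estimates,
$$b^*+v_j=c_j\cdot Z+b_j+O(e^{-\alpha'\Lambda t})+O_\Lambda(\zeta).$$

Given $\varepsilon_2>0$, choose $\Lambda$ large and then $\zeta\le\min(t_0,\varepsilon_2)$ small, so that these errors are at most $\varepsilon_2$ for $t\ge t_0$. The first $D$ units give $Y=Y_0+Z+O(\varepsilon_2)$. Whenever $\|Y\|\le R$, we then have $\|Z\|\le2R$, and (15) yields
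$$\|\dot Z-V(Y)\|\le\varepsilon/2+O(\varepsilon_2).$$
The constants here do not depend on $\Lambda$. Integrating and taking $\varepsilon_2$ small proves (4) and the initial condition. ∎

*Proof of Corollary 1.* The first claim is Theorem 1. For the second, take $\bar\lambda=1$, $D=2$, $Y_0=(1,0)$ and $R=3$. Let $V$ be a Lipschitz field that, in polar coordinates $(\mathsf r,\phi)$, equals $\dot{\mathsf r}=1-\mathsf r$, $\dot\phi=1$ on $1/2\le\mathsf r\le2$.

Suppose that $Y(t_1)$ is within $1/10$ of the unit circle. For small $\varepsilon$, (4) and Grönwall's inequality keep $Y$ within $1/20$ of the exact solution from $Y(t_1)$ for a time $2\pi$. During this time, $Y_1$ exceeds $1/2$ and falls below $-1/2$. At its end, the distance to the circle is at most $e^{-2\pi}/10+1/20<1/10$. Induction from $t_1=t_0$ proves the claim for the set $X_1$. ∎

### A.5 Proof of hardness (Theorem 3)

Take a game from (F3) with $J$ players. If the players choose action $1$ with probabilities $\mathbf p\in[0,1]^J$, let $\mathrm{adv}_i(\mathbf p)$ be player $i$'s payoff from action $1$ minus that from action $0$. This is an affine function with bounded coefficients. Put $\Lambda=2/\varepsilon_*$, and define $M$ and $\beta$ by
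$$\beta_i+(M\mathbf p)_i=\Lambda\,\mathrm{adv}_i(\mathbf p)-b^* .$$
Build the data of Lemma 3 with $\bar\lambda=1$ and $\lambda=\mu$. Since the system is fixed, we may fix a rational $\tau$ with $\varphi'(0)\varphi'(\tau)\ne0$.

Let $\|\mathcal G(u)\|_\infty\le\varepsilon$. As in Step 2 of that lemma, inputs with the same center have logits within $O((1/S+\varepsilon)/\mu)$ of each other. So (9) and (10) hold with the time derivatives deleted, once $1/S$ and $\varepsilon$ are small enough.

Every implied constant in that proof is polynomial in $J$. Indeed, $\Omega$ and $\|\mathbf K^{-1}\|$ are $O(J)$, the entries of $\xi_i$ are $O(J)$, each sum has $O(J)$ terms, and the kernels are fixed.

Multiplying the static form of (10) by $(U-U^*)^\top\mathbf K^{-1}$ gives
$$\Omega\mu\,\mathcal E+\sum_j\omega_j(U_j-U_j^*)\big(\sigma(U_j)-\sigma(U_j^*)\big)\le\mathrm{poly}(J)\,(\vartheta+\mu+\delta^2)\,\|U-U^*\|_\infty .$$
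The left side is at least a constant times $\|U-U^*\|_\infty\min(1,\|U-U^*\|_\infty)$. Hence
$$\|U-U^*\|_\infty\le\mathrm{poly}(J)\,(\vartheta+\mu+\delta^2)$$
whenever the right side is below one. This replaces (11), so (12) and the static form of (13) follow.

Choose $\vartheta$, then $\mu$, and then $1/S$ and $\varepsilon$ as sufficiently small inverse polynomials in $J$. With $\mathbf p_i=\sigma(F(s_i))$, we obtain
$$|F(s_i)-\Lambda\,\mathrm{adv}_i(\mathbf p)|\le1\qquad\text{for all }i .$$
Player $i$ therefore uses the worse action with probability at most $e^{1-\Lambda|\mathrm{adv}_i|}$. The player's regret is at most
$$|\mathrm{adv}_i|\,e^{1-\Lambda|\mathrm{adv}_i|}\le1/\Lambda=\varepsilon_*/2 .$$
A close rational approximation of $\mathbf p$ is thus an $\varepsilon_*$-approximate Nash equilibrium.

The instance has $2S\Omega=\mathrm{poly}(J)$ inputs, whose coordinates can be computed to polynomially many bits in polynomial time. The kernels are Hölder continuous and $\sigma$ is bounded, so this rounding changes $\mathcal G$ by at most $\varepsilon$, uniformly in $u$. Running the argument with $2\varepsilon$ in place of $\varepsilon$ completes the reduction. ∎
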